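# A $1/\sqrt2$ Law for Douglas–Rachford Shadows That Converge Only Weakly

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the recent counterexample of Quan and Patrinos, the Douglas–Rachford shadows and iterates stay at positive distances from their weak limits, in the ratio $1/\sqrt2$. We show that this ratio is forced, along a set of indices of density one, for every consistent convex feasibility problem on which the Cesàro means converge strongly. This follows from a sharp inequality, which also determines all possible limiting distances. The exceptional indices cannot be removed: we construct a subspace and a cone for which the means converge strongly, and the shadows have a strongly convergent subsequence without converging strongly.

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space with inner product $\langle\cdot\mid\cdot\rangle$, and let $A,B\subseteq\mathcal H$ be closed, convex sets that intersect. Our subject is the problem

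$$\text{Find } x\in A\cap B. \tag{P}$$

The Douglas–Rachford (DR) method goes back to Douglas and Rachford (1956) and, in the form used here, to Lions and Mercier (1979). Write $P_C$ for the projector onto a closed, convex set $C$, and put $R_C=2P_C-\operatorname{id}$. Applied to (P), the method reads

$$y_{n+1}=T_{A,B}(y_n),\qquad T_{A,B}=\tfrac12(\operatorname{id}+R_BR_A)=\operatorname{id}-P_A+P_BR_A, \tag{DR}$$

for $n\in\mathbb N=\{0,1,\dots\}$. We denote the shadows by $x_n=P_A(y_n)$ and the Cesàro means by $\bar y_N=\frac1N\sum_{n<N}y_n$. The following facts are standard (Lions and Mercier 1979; Svaiter 2011; Bauschke and Combettes 2017).

**Theorem 1.** *For every $y_0\in\mathcal H$, there are a fixed point $y$ of $T_{A,B}$ and a number $\rho\ge0$ such that*

1. *$y_n\rightharpoonup y$, $\|y_n-y\|\downarrow\rho$ and $y_{n+1}-y_n\to0$,*
2. *$x_n\rightharpoonup x:=P_A(y)\in A\cap B$.*

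Since $P_BR_A(y_n)-x_n=y_{n+1}-y_n\to0$, our asymptotic results on $\{x_n\}$ also hold for the other shadow sequence.

Bùi and Combettes (2020) showed that DR can fail to converge strongly for monotone inclusions. Two recent examples show that $\rho>0$ occurs already for (P).

- **(E1)** Bauschke and Tung (2026a, Theorem 7.1 and Proposition 6.2) constructed orbits $\{z_n\}$ of firmly nonexpansive operators on a Hilbert space $\tilde{\mathcal H}$ with $z_n\rightharpoonup0$, $\|z_n\|\downarrow\rho_\infty>0$ and $\langle z_n\mid z_{n+1}\rangle=\|z_{n+1}\|^2$. In their Example 7.7, the Cesàro means of $\{z_n\}$ converge strongly. Quan and Patrinos (2026, Theorem 3) showed that $y_n=(z_n,z_n)$ satisfies (DR) for $A=\tilde{\mathcal H}\times\{0\}$ and a suitable set $B\ni0$.
- **(E2)** Bùi, Luo and Wang (2026, Counterexample 2) obtained $\rho>0$ with $A=V$ a closed linear hyperplane and $B=K$ the closed convex cone of Hundal (2004).

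In (E1), one has $\|x_n-x\|\to\rho/\sqrt2$. This looks like a by-product of using the same orbit in both coordinates. We ask whether it is one and, more generally, how far the shadows can stay from their weak limit.

Theorem 3 shows that the factor is intrinsic. For arbitrary $A$ and $B$, the average deviation of $2\|x_n-x\|^2$ from $\rho^2$ is asymptotically at most the squared error of the Cesàro means. Theorem 6 shows that individual shadows obey no such law: the distances $\|x_n-x\|$ can cluster at every point of $[0,\rho]$, even when the means converge strongly. In particular, a strong cluster point of the shadows does not imply their strong convergence. In (E1) and (E2), by contrast, these distances converge. To our knowledge, both theorems are new.

The closest earlier result is due to Bauschke and Tung (2026b, Theorem 3.1), who proved that alternating projections, and more generally alternating proximal mappings with a fixed point, are asymptotic in norm to their own Cesàro means. By (E1), this is false for DR, and Theorem 3 can be read as its replacement. Theorem 3 is also a nonlinear analogue of the equipartition of energy for linear wave equations (Goldstein 1969; Goldstein and Sandefur 1976).

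**Remark 1.** No such law holds for general monotone inclusions. Let $T$ be the operator of Bauschke and Tung (2026a, Example 7.7), and apply DR to the maximally monotone operators $0$ and $T^{-1}-\operatorname{id}$. Then $x_n=y_n=z_n$, so the means converge strongly while $\|x_n-x\|\to\rho>0$.

## 2 Main results

Write $\Delta u_n=u_n-u_{n-1}$. To a sequence $w_n=(a_n,v_n)$ in the product of a Hilbert space with itself, we associate

$$J_w(n,m)=\langle\Delta a_n\mid a_m\rangle+\langle v_n\mid\Delta v_m\rangle,\qquad n,m\ge1.$$

Both theorems rest on this quantity. We first show that it is nonnegative along (DR), up to summable errors. The monotonicity of $\|w_n\|$ below is known (Svaiter 2011; Bauschke and Moursi 2017).

**Proposition 2.** *In the setting of Theorem 1, let*

$$a_n=x_n-x,\quad v_n=(y_n-x_n)-(y-x),\quad w_n=(a_n,v_n),\quad \varepsilon_n=\tfrac12\big(\|w_{n-1}\|^2-\|w_n\|^2\big).$$

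*Then,*

1. *$\varepsilon_n\ge0$ and $J_w(n,m)\ge-\varepsilon_n-\varepsilon_m$ for all $n,m\ge1$,*
2. *$\langle v_n\mid a_m\rangle\to0$ as $\min\{n,m\}\to\infty$,*
3. *$w_n\rightharpoonup0$, $\Delta w_n\to0$ and $\|w_n\|\downarrow\rho$.*

*Proof.* 1. Let $\nu_i$ be a normal vector to a convex set at its point $p_i$, for $i=0,1,2$. Adding $\langle\nu_1\mid p_2-p_1\rangle\le0$, $\langle\nu_2\mid p_0-p_2\rangle\le0$ and $\langle\nu_0\mid p_1-p_0\rangle\le0$ gives the familiar cyclic monotonicity inequality

$$\langle\nu_1-\nu_0\mid p_2-p_0\rangle\le\langle\nu_1-\nu_0\mid p_1-p_0\rangle+\langle\nu_2-\nu_0\mid p_2-p_0\rangle. \tag{1}$$

Both terms on the right are nonnegative by monotonicity.

Since $y$ is a fixed point, $y-x$ is normal to $A$ at $x$, and $x-y$ is normal to $B$ at $x$. For $n\ge1$, put

$$b_n=P_BR_A(y_{n-1})-x,\qquad q_n=R_A(y_{n-1})-P_BR_A(y_{n-1})-(x-y).$$

With $\eta_n=\langle v_n\mid a_n\rangle+\langle q_n\mid b_n\rangle\ge0$, inequality (1) for $A$ and for $B$ shows that

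$$\langle v_n\mid a_m\rangle,\quad\langle q_n\mid b_m\rangle\quad\text{and their sum are each at most }\eta_n+\eta_m. \tag{2}$$

By (DR), we have $b_n=a_n+\Delta v_n$ and $q_n=-\Delta a_n-v_n$. Hence

$$\langle v_n\mid a_m\rangle+\langle q_n\mid b_m\rangle=-J_w(n,m)-\langle\Delta a_n\mid\Delta v_m\rangle. \tag{3}$$

Take $m=n$ in (3). We have $J_w(n,n)=\frac12\|\Delta w_n\|^2-\varepsilon_n$, and $\langle\Delta a_n\mid\Delta v_n\rangle\ge0$ by monotonicity. Therefore,

$$\eta_n+\tfrac12\|\Delta w_n\|^2\le\varepsilon_n. \tag{4}$$

Combining (2)–(4) yields

$$J_w(n,m)\ge-\eta_n-\eta_m-\tfrac12\|\Delta a_n\|^2-\tfrac12\|\Delta v_m\|^2\ge-\varepsilon_n-\varepsilon_m.$$

2\. The sequence $\{\varepsilon_n\}$ is summable, so (4) gives $\eta_n\to0$ and $\Delta w_n\to0$. Thus the right-hand side of (3) tends to $0$ as $\min\{n,m\}\to\infty$. By (2), each term on the left has nonpositive upper limit, so each tends to $0$.

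3\. Weak convergence follows from Theorem 1. The limit of the nonincreasing sequence $\|w_n\|$ is $\rho$, because $\|y_n-y\|^2=\|w_n\|^2+2\langle v_n\mid a_n\rangle$. ∎

When $A$ and $B$ are subspaces, the quantity $\langle a_n\mid a_m\rangle-\langle v_n\mid v_m\rangle$ depends only on $n+m$. This is also the mechanism behind equipartition for waves. For general sets, we bound the failure of this property by nonnegative terms whose sum telescopes.

**Theorem 3.** *In the setting of Theorem 1, the following hold.*

1. *As $N\to\infty$,*
$$\frac2{N^2}\sum_{n<N}(N-n)\,\Big|\,2\|x_n-x\|^2-\rho^2\Big|\le\|\bar y_{2N}-y\|^2+o(1). \tag{5}$$
2. *If $\bar y_N\to y$, then $\|x_n-x\|\to\rho/\sqrt2$ along a set $S\subseteq\mathbb N$ of density one, that is, with $|S\cap[0,N)|/N\to1$.*
3. *We have $y_n\to y$ if and only if both $x_n\to x$ and $\bar y_N\to y$.*

*Moreover, (5) is sharp in the following sense.*

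4. *Let $\rho,s,\sigma\ge0$ be given. There is an instance of (DR) with $\|y_n-y\|\to\rho$, $\|x_n-x\|\to s$ and $\|\bar y_n-y\|\to\sigma$ if and only if*
$$|2s^2-\rho^2|\le\sigma^2\le\rho^2. \tag{6}$$

*Proof.* 1. In the notation of Proposition 2, let

$$D(n,m)=\langle a_n\mid a_m\rangle-\langle v_n\mid v_m\rangle,\qquad F(n,m)=J_w(n,m)+\varepsilon_n+\varepsilon_m\ge0.$$

Expanding the definitions gives $D(n,m-1)-D(n-1,m)=F(n,m)-F(m,n)$. Hence

$$|D(n,m-1)-D(n-1,m)|\le F(n,m)+F(m,n). \tag{7}$$

Put $d_j=D(\lfloor j/2\rfloor,\lceil j/2\rceil)$ and fix $M\in\mathbb N$. For $j\ge2M$, add (7) over $M<n\le\lfloor j/2\rfloor$ with $m=j+1-n$. Since $m>n$ in each term, we obtain

$$|d_j|\le|D(M,j-M)|+\sum_{\substack{n,m>M\\ n+m=j+1}}F(n,m).$$

Now sum over $2M\le j<Q$. As $F\ge0$, the terms involving $F$ contribute at most

$$\sum_{M<n,m\le Q}F(n,m)\le\Big\langle w_Q-w_M\ \Big|\ \sum_{M<n\le Q}w_n\Big\rangle+Q\big(\|w_M\|^2-\rho^2\big).$$

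Let $W_Q=\sum_{n<Q}w_n$. For fixed $M$, it differs from $\sum_{M<n\le Q}w_n$ by a bounded vector. Weak convergence gives $D(M,j-M)\to0$ as $j\to\infty$, and $\langle w_M\mid W_Q\rangle=o(Q)$. Consequently,

$$\limsup_{Q\to\infty}\frac1Q\Big(\sum_{j<Q}|d_j|-\langle w_Q\mid W_Q\rangle\Big)\le\|w_M\|^2-\rho^2.$$

The left-hand side does not depend on $M$, and the right-hand side tends to $0$ as $M\to\infty$. Thus

$$\sum_{j<Q}|d_j|\le\langle w_Q\mid W_Q\rangle+o(Q)\le\tfrac12\big(\|W_{Q+1}\|^2-\|W_Q\|^2\big)+o(Q).$$

Summing over $Q<2N$ yields

$$\sum_{j<2N}(2N-1-j)|d_j|\le\tfrac12\|W_{2N}\|^2+o(N^2). \tag{8}$$

By Proposition 2(3), both $d_{2n}$ and $d_{2n+1}$ equal $2\|a_n\|^2-\rho^2+o(1)$. The left-hand side of (8) is therefore

$$4\sum_{n<N}(N-n)\,\big|2\|a_n\|^2-\rho^2\big|+o(N^2).$$

Since $y_n-y=a_n+v_n$, Proposition 2(2) gives

$$\|W_{2N}\|^2=4N^2\|\bar y_{2N}-y\|^2-2\sum_{n,m<2N}\langle v_n\mid a_m\rangle=4N^2\|\bar y_{2N}-y\|^2+o(N^2).$$

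Dividing (8) by $2N^2$ proves (5).

2\. Apply (5) with $2N$ in place of $N$, and keep only the terms with $n<N$. This shows that the Cesàro means of $|2\|x_n-x\|^2-\rho^2|$ tend to $0$. A bounded nonnegative sequence with this property tends to $0$ along a set of density one (Koopman and von Neumann 1932).

3\. Necessity is clear. Conversely, if $x_n\to x$ and $\bar y_N\to y$, then part 2 gives $\rho=0$.

4\. The first inequality in (6) is necessary by (5), and the second by the triangle inequality.

For sufficiency, consider the attainable triples $(\rho^2,s^2,\sigma^2)$. They form a convex cone, since instances can be rescaled and the triple of a Cartesian product of instances is the sum of their triples. Under (6), all three coefficients in

$$(\rho^2,s^2,\sigma^2)=(\rho^2-\sigma^2)\,(1,\tfrac12,0)+\frac{\sigma^2+2s^2-\rho^2}2\,(1,1,1)+\frac{\sigma^2-2s^2+\rho^2}2\,(1,0,1)$$

are nonnegative. It thus suffices to attain a positive multiple of each of these three triples.

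The first is attained by (E1), built on Example 7.7 of Bauschke and Tung (2026a).

In (E2), the sequence $y_n-x_n$ lies in the line $V^\perp$, so it converges strongly. Hence $s=\rho>0$, and (5) forces $\|\bar y_{2N}-y\|\to\rho$. Since $\bar y_{N+1}-\bar y_N\to0$, we get $\sigma=\rho$. This gives the second triple.

For the third, we use the self-duality of DR (Eckstein 1989). Let $K^*=\{u:\langle u\mid k\rangle\ge0\text{ for all }k\in K\}$. Moreau's decomposition gives $R_{K^*}(u)=R_K(-u)$ and $R_{V^\perp}=-R_V$, so $T_{V^\perp,K^*}=T_{V,K}$. The pair $(V^\perp,K^*)$ therefore has the same iterates as (E2), but its shadows lie in a line. Thus $s=0$ and $\sigma=\rho>0$. ∎

**Remark 2.** Parts 1–3 remain true when the projectors are replaced by the proximal mappings of proper, lower semicontinuous, convex functions $f,g$ such that $\partial f+\partial g$ has a zero. Indeed, the convergence statements of Theorem 1 still hold, and subdifferentials satisfy (1). The proofs are otherwise unchanged.

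**Remark 3.** If $A$ is a closed subspace of finite dimension or finite codimension, then $\|x_n-x\|$ tends to $0$ or to $\rho$, respectively. In both cases, (5) gives $\|\bar y_N-y\|\to\rho$ for every $B$. So averaging can restore strong convergence for a subspace $A$ only if both $A$ and $A^\perp$ are infinite-dimensional, as they are in (E1).

We next show that the exceptional indices in Theorem 3(2) are needed. The first ingredient extends the lift of Quan and Patrinos (2026, Theorem 3 and Remark 2) to sequences with two different coordinates. The proof follows theirs.

**Proposition 4.** *Let $G$ be a real Hilbert space, and let $y_n=(a_n,v_n)\in G\times G$ satisfy $y_n\rightharpoonup0$ and*

$$J_y(n,m)\ge0,\qquad J_y(n,n)=0\qquad(n,m\ge1). \tag{9}$$

*Let $A=G\times\{0\}$, and let $B$ be the closed convex cone generated by the points $(a_m,\Delta v_m)$, $m\ge1$. Then $\{y_n\}$ satisfies (DR), and $A\cap B=\{0\}$.*

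*Proof.* We have $R_A(y_{n-1})=(a_n,\Delta v_n)-(\Delta a_n,v_n)$. By (9), the vector $(\Delta a_n,v_n)$ is orthogonal to $(a_n,\Delta v_n)$ and has nonnegative inner product with every point of $B$. Hence $P_BR_A(y_{n-1})=(a_n,\Delta v_n)$, and

$$T_{A,B}(y_{n-1})=(0,v_{n-1})+(a_n,\Delta v_n)=y_n.$$

If $(u,0)\in B$, then $\langle\Delta a_n\mid u\rangle\ge0$ for all $n\geq1$. As $a_n\rightharpoonup0$, it follows that $\langle a_n\mid u\rangle\le0$ for all $n$. Since $u$ lies in the closed convex cone generated by $\{a_n\}$, we get $u=0$. ∎

The second ingredient is the construction of Bauschke and Tung (2026a), with their Gaussian kernel replaced by a hyperbolic secant. Define $\Phi(t)\in L^2(0,\infty)$ by $\Phi(t)(\xi)=\sqrt2\exp(t-e^{2t}\xi)$, so that

$$\langle\Phi(t)\mid\Phi(t')\rangle=1/\cosh(t-t').$$

**Proposition 5.** *Let $c_n\ge2$ and $c_{n+1}^2\ge c_n^2+4$ for all $n\ge1$. For $n\in\mathbb N$, put*

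$$t_n=\sum_{j=1}^n\operatorname{artanh}(1/c_j),\qquad r_n=\prod_{j=1}^n\sqrt{1-c_j^{-2}},\qquad z_n=r_n\Phi(t_n).$$

*For $n\ge1$ and $m\ge0$, write $\delta=t_m-t_n$ and $\tau=\tanh\delta$. Then*

$$\langle\Delta z_n\mid z_m\rangle=\frac{r_nr_m}{\cosh\delta}\cdot\frac{\tau}{c_n+\tau}. \tag{10}$$

*Moreover, the symmetric function $\mu(n,m)=\langle\Delta z_n\mid z_m\rangle+\langle z_n\mid\Delta z_m\rangle$ vanishes for $n=m$, and*

$$\mu(n,m)=\frac{r_nr_m\tau}{\cosh\delta}\Big(\frac1{c_n+\tau}-\frac1{c_m-\tau}\Big)\ge0\qquad(1\le n<m). \tag{11}$$

*Proof.* Since $r_{n-1}=r_n\cosh\Delta t_n$ and $\tanh\Delta t_n=1/c_n$, we have

$$\langle z_{n-1}\mid z_m\rangle=\frac{r_nr_m\cosh\Delta t_n}{\cosh(\delta+\Delta t_n)}=\frac{r_nr_m}{\cosh\delta}\cdot\frac{c_n}{c_n+\tau}.$$

This gives (10), hence $\mu(n,n)=0$ and the equality in (11). Next,

$$c_j-c_{j-1}\ge\frac4{c_j+c_{j-1}}\ge\frac2{c_j}=2\tanh\Delta t_j.$$

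As $\tanh$ is subadditive on $[0,\infty)$, summing over $n<j\le m$ gives $c_m-c_n\ge2\tau$. This is the inequality in (11). ∎

We will also use the elementary bounds

$$\frac1{c_n}\le\Delta t_n\le\frac2{c_n},\qquad 1-\sum_{j=1}^nc_j^{-2}\le r_n^2\le\exp\Big(-\sum_{j=1}^nc_j^{-2}\Big). \tag{12}$$

Our example alternates long stretches of the diagonal lift $(z_n,z_n)$ with quarter turns between $A$ and $A^\perp$. Quarter turns of rapidly decreasing speed go back to Hundal (2004). The concatenated sequence violates (9) near its junctions, and we repair it with additional coordinates that tend to zero in norm.

**Theorem 6.** *In a separable real Hilbert space, there are a closed subspace $A$, a closed convex cone $B$ with $A\cap B=\{0\}$, and a point $y_0$ for which the sequences of (DR) have the following properties:*

1. *$y_n\rightharpoonup0$, $\|y_n\|\downarrow\rho>0$ and $\bar y_N\to0$,*
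2. *$x_n\rightharpoonup0$, and the set of cluster points of $\{\|x_n\|\}$ is $[0,\rho]$.*

*In particular, $\{x_n\}$ has a strongly convergent subsequence but does not converge strongly.*

*Proof.* **Step 1: two kinds of pieces.** Let $L\ge4$ be an integer. A *piece* of scale $L$ and length $\ell$ is a finite sequence $w_j=(a_j,v_j)$, $0\le j\le\ell$, with $\|w_0\|\le1$, of one of the following two kinds.

A *run* has $\ell\le L^2/2$ and $w_j=(\lambda z_j,\lambda z_j)$. Here $\lambda>0$, and $\{z_j\}$ is given by Proposition 5 with $c_j=\sqrt{L^2+4j}$.

A *turn* has $\ell=L$ and, possibly after exchanging its two coordinates, the form

$$w_j=(g+\alpha_jp,\ h+\beta_jq),\qquad \alpha_j=\cos^j\theta\,\cos j\theta,\qquad\beta_j=\cos^j\theta\,\sin j\theta.$$

Here $\theta=\pi/(2L)$, $g\perp p$, $h\perp q$ and $\|p\|=\|q\|$. A turn removes the amount $\|p\|^2$ from the squared norm of one coordinate and adds $\chi\|p\|^2$ to that of the other, where $\chi=\cos^{2L}\theta$.

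From now on, $u$ stands for either $a$ or $v$. We write $\hat u=u/\|u\|$, with $\hat0=0$. Every piece has the following properties, for all indices for which they are defined:

- **(a)** $J_w(i,j)\ge0$ and $J_w(j,j)=0$.
- **(b)** $\langle u_0\mid u_j\rangle\ge0$ and $\langle\Delta u_j\mid u_\ell\rangle\ge0$.
- **(c)** $|\langle\hat u_i\mid\hat u_j\rangle|\le2e^{-|i-j|/(3L)}$.
- **(d)** $|\langle\hat u_0\mid\Delta u_j\rangle|\le8jL^{-2}e^{-j/(3L)}$.
- **(e)** $\|w_j\|$ is nonincreasing, and $\|w_\ell\|^2\ge(1-3\ell/L^2)\|w_0\|^2$.

For a run, (a) and (b) follow from Proposition 5. Since $L\le c_j\le3L$, the bounds (12) give (c) and (e). For (d), apply (10) with $n=j$ and $m=0$, using $|\tau|\le2j/L$, $c_j+\tau\ge L/2$ and $1/\cosh\delta\le2e^{-j/(3L)}$.

For a turn, we have $\alpha_j,\beta_j\ge0$, $\alpha_L=\beta_0=0$, and

$$\Delta\alpha_j=-\beta_j\tan\theta,\qquad\Delta\beta_j=\alpha_j\tan\theta.$$

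These relations give (b) and $J_w\equiv0$; exchanging the coordinates only transposes $J_w$. Property (c) holds because $2e^{-1/3}>1$. For (d), note that $\langle h\mid q\rangle=0$ and

$$|\Delta\alpha_j|\le2j\theta^2\le5jL^{-2}\le8jL^{-2}e^{-1/3}.$$

Finally, (e) follows from $\alpha_j^2+\beta_j^2=\cos^{2j}\theta$ and $\chi\ge1-L\theta^2\ge1-3/L$.

**Step 2: concatenation.** For $k\ge1$, let $L_k=4^{k^2}$. Let $\ell_k=8^{k^2}$ if $4$ divides $k$, and $\ell_k=L_k$ otherwise. Put $N_0=0$ and $N_k=\ell_1+\dots+\ell_k$. Then

$$N_k\le L_k^2/2,\qquad L_{k+1}\ge64L_k,\qquad\sum_kL_k/L_{k+1}<\infty. \tag{13}$$

Start with $\|a_0\|^2=\|v_0\|^2=\frac12$. The $k$th piece has scale $L_k$ and occupies the indices $N_{k-1},\dots,N_k$. Its initial coordinate norms are the final ones of the preceding piece. Its kind depends on $k$ modulo $4$:

| $k \bmod 4$ | Piece | State at index $N_k$ |
|---|---|---|
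| $1$ | turn removing all of $\lVert v\rVert^2$ | $v=0$ |
| $2$ | turn removing all of $\lVert a\rVert^2$ | $a=0$ |
| $3$ | turn removing the fraction $1/(1+\chi)$ of $\lVert v\rVert^2$ | $\lVert a\rVert=\lVert v\rVert$ |
| $0$ | run | $\lVert a\rVert=\lVert v\rVert$ |

To place the pieces, let $G=\bigoplus_{k\ge0}G_k$, with each $G_k$ separable and infinite-dimensional, and take $a_0,v_0\in G_0$. Properties (a)–(e) are preserved when a linear isometry is applied to each coordinate separately. We choose these isometries so that the $k$th piece starts at $w_{N_{k-1}}$ and, in each coordinate, its components orthogonal to the initial vector lie in $G_k$.

This defines a sequence $\{w_n\}$ in $G\times G$ with $\|w_n\|\le1$. If $n\le N_k\le m$, then $u_n\in\bigoplus_{i\le k}G_i$ and $u_m\in\mathbb Ru_{N_k}+\bigoplus_{i>k}G_i$. Therefore,

$$\langle u_n\mid u_m\rangle=\langle u_n\mid\hat u_{N_k}\rangle\,\langle\hat u_{N_k}\mid u_m\rangle\qquad(n\le N_k\le m). \tag{14}$$

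By (b), (14) and induction on $k$,

$$\langle\Delta u_n\mid u_{N_k}\rangle\ge0\qquad(1\le n\le N_k). \tag{15}$$

Each coordinate vanishes at one of any four consecutive junctions $N_i$. Hence (14) gives $\langle u_n\mid u_m\rangle=0$ whenever at least four junctions lie strictly between $n$ and $m$. Otherwise, (14) expresses $\langle\hat u_n\mid\hat u_m\rangle$ as a product of at most four inner products covered by (c). In either case,

$$|\langle\hat u_n\mid\hat u_m\rangle|\le16\,e^{-|n-m|/(3L_k)}\qquad(n,m\le N_k). \tag{16}$$

**Step 3: the violation of (9).** Pairs of indices in the same interval $(N_{k-1},N_k]$ are covered by (a). Every other pair of positive indices can be ordered so that

$$1\le n\le N_k<m\le N_{k+1} \tag{17}$$

for some $k\ge1$. For such a pair, put

$$i=N_k-n,\qquad j=m-N_k,\qquad E=\frac j{L_{k+1}}\exp\Big(-\frac i{3L_k}-\frac j{3L_{k+1}}\Big).$$

By (14), (15) and (b), we have $\langle\Delta u_n\mid u_m\rangle\ge0$. By (14), (16) and (d), we have $|\langle u_n\mid\Delta u_m\rangle|\le128E/L_{k+1}$. Each of $J_w(n,m)$ and $J_w(m,n)$ is the sum of one term of each kind. Thus

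$$\min\{J_w(n,m),J_w(m,n)\}\ge-\frac{128\,E}{L_{k+1}}. \tag{18}$$

**Step 4: the repair.** For each $k\ge1$, let $\{z_n^{(k)}\}$ and $\mu_k$ be given by Proposition 5 with

$$c_n=\begin{cases}\sqrt{144L_k^2+4n},&n\le N_k,\\[2pt] \sqrt{144L_{k+1}^2+4n},&n>N_k.\end{cases}$$

Since $\sum_nc_n^{-2}=\infty$, (12) shows that $z_n^{(k)}\to0$ as $n\to\infty$.

By (13), these parameters lie in $[12L_k,13L_k-1]$ up to index $N_k$, and in $[12L_{k+1},13L_{k+1}-1]$ at the indices in $(N_k,N_{k+1}]$. For a pair as in (17), the bounds (12) therefore give

$$\frac j{13L_{k+1}}\le\delta\le\frac i{6L_k}+\frac j{6L_{k+1}},\qquad r_nr_m\ge1-\frac{N_k}{144L_k^2}-\frac{N_{k+1}}{144L_{k+1}^2}\ge\frac12.$$

Consequently,

$$\frac{\tau}{\cosh\delta}=\frac{\sinh\delta}{\cosh^2\delta}\ge\delta e^{-2\delta}\ge\frac E{13}.$$

Moreover,

$$\frac1{c_n+\tau}-\frac1{c_m-\tau}\ge\frac1{13L_k}-\frac1{11L_{k+1}}\ge\frac1{14L_k}.$$

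Inserting these estimates into (11) yields

$$\mu_k(n,m)=\mu_k(m,n)\ge\frac E{364L_k}. \tag{19}$$

Now let $\kappa_k=2^8\sqrt{L_k/L_{k+1}}$, and define

$$\zeta_n=\big(\kappa_kz_n^{(k)}\big)_{k\ge1}\in\bigoplus_{k\ge1}L^2(0,\infty),\qquad y_n=\big((a_n,\zeta_n),(v_n,\zeta_n)\big).$$

We have $\sum_k\kappa_k^2<\infty$ and $\|z_n^{(k)}\|\le1$. Hence $\zeta_n$ is well defined, and $\zeta_n\to0$ by dominated convergence. Furthermore,

$$J_y=J_w+\sum_{k\ge1}\kappa_k^2\mu_k.$$

Every $\mu_k$ is nonnegative and vanishes on the diagonal. Since $2^{16}>128\cdot364$, it follows from (a), (18) and (19) that $\{y_n\}$ satisfies (9).

**Step 5: asymptotics.** By Step 2, for each $n$ we have $\langle w_n\mid w_m\rangle=0$ for all large $m$. As $\{w_m\}$ is bounded, this implies $w_m\rightharpoonup0$, and hence $y_m\rightharpoonup0$. Proposition 4 now provides $A$ and $B$, with shadows $x_n=((a_n,\zeta_n),0)\rightharpoonup0$.

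The numbers $3\ell_k/L_k^2$ are less than $1$ and summable. By (e), $\|w_n\|$ decreases to some $\rho>0$. Since $\zeta_n\to0$, Theorem 1 gives $\|y_n\|\downarrow\rho$.

Let $N_{k-1}<N\le N_k$ with $k\ge5$. One of the pieces $k-4,\dots,k-1$ is a run, so $N\ge8^{(k-4)^2}$. By (16),

$$\Big\|\frac1N\sum_{n<N}w_n\Big\|^2\le\frac{16}{N^2}\sum_{n,m<N}e^{-|n-m|/(3L_k)}\le\frac{16(1+6L_k)}N\le\frac{112\cdot4^{k^2}}{8^{(k-4)^2}}.$$

The right-hand side tends to $0$ as $k\to\infty$. Together with $\zeta_n\to0$, this gives $\bar y_N\to0$ and proves part 1.

Finally, the table in Step 2 shows that $\|x_{N_k}\|\to0$ along $k\equiv2\pmod4$, and $\|x_{N_k}\|\to\rho$ along $k\equiv1\pmod4$. Since $\Delta x_n\to0$, every value in between is a cluster point of $\{\|x_n\|\}$. There are no others, because $\|x_n\|\le\|y_n\|\to\rho$. ∎

**Remark 4.** If the Cesàro means do not converge strongly, then $\|x_n-x\|$ need not converge along any set of density one. To see this, take $\ell_k=L_k$ for all $k$ in the preceding proof. Only the conclusion $\bar y_N\to0$ is lost. For $k\equiv2\pmod4$, we then have

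$$\|x_{N_{k-1}+j}\|=\rho\cos\frac{\pi j}{2L_k}+o(1)$$

uniformly in $0\le j\le L_k$, while $L_k/N_k\to1$.
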